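# Misspecification as a Substitute for Instrument Strength in Misspecification-Robust GMM Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

I show that misspecification protects the Hall-Inoue $t$ test in linear GMM against weak identification. With one regressor and homoskedastic errors, its limiting null distribution depends on instrument strength and on the size of the moment violation only through their sum. With any number of regressors and a sphericity condition on the unidentified directions, the usual critical value is valid for each coefficient under fixed misspecification, even when the estimator diverges. The only exception occurs when the weakest direction has strength of exact order $n^{-1/4}$. There I bound the distortion and show that it can be positive. With one weakly identified regressor and at least three moments, the misspecification-robust bootstrap is inconsistent, but conservative at every level.

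## 1 Introduction

This paper asks whether the violation of a moment condition can itself make inference robust to weak instruments. For linear generalized method of moments (GMM) estimators studentized with the variance estimator of Hall and Inoue (2003), the answer is yes. Apart from one narrow regime, which I identify, neither the $t$ statistic nor its critical value has to be changed.

The question comes from a simulation in Lee (2014), who proves asymptotic refinements for the misspecification-robust (MR) bootstrap under strong identification. In his second example, the coverage of MR confidence intervals (CI's) improves when a valid instrument is made invalid. He attributes this to the instrument becoming stronger. However, its first-stage coefficient is exactly zero throughout the experiment, so another explanation is needed.

Let $\mu^2$ be the smallest eigenvalue of the concentration matrix, and let $\lambda$ be $n$ times the minimized population criterion. Normal approximations are usually justified by $\mu^2\to\infty$ (Staiger and Stock, 1997). I study the MR $t$ test along every sequence with $\mu^2+\lambda\to\infty$ and obtain three results.

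First, with one regressor, $\lambda$ and $\mu^2$ are exact substitutes under homoskedasticity. For a suitable weight matrix, the statistic is asymptotically standard normal whenever their sum diverges, under any form of heteroskedasticity.

Second, with several regressors of arbitrary and unequal strengths, the test of a single coefficient is valid unless $\mu^2$ has the same order as $\sqrt\lambda$. The test therefore survives weak and irrelevant instruments, although it can fail for some stronger ones.

Third, weak identification reverses the ranking of the bootstrap and the normal approximation. With one regressor the normal critical value is asymptotically exact, whereas the bootstrap critical value has a random limit.

The closest work is Gospodinov, Kan, and Robotti (2014). They study an asset pricing model with strong factors and one factor that is independent of returns. They find that the robust $t$ statistic of that factor is standard normal under misspecification, and that the other $t$ statistics are conservative. The first instance of the phenomenon is thus theirs. For iid data, I allow any number of poorly identified directions at any rates, which is what uniform validity requires. The exceptional regime cannot be seen at their two extremes of strength.

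Other papers construct new tests. Kleibergen and Zhan (2021) observe that MR Wald tests are not identification-robust in general, and propose a score test for the continuously updated estimand. Vestre (2026) and the preprint arXiv:2612.42488 give tests for the two-stage least squares (2SLS) estimand, and the latter documents over-rejection by the MR Wald test. Vestre already indexes the one-regressor problem by a single noncentrality parameter that pools the first stage and the reduced form. What Theorem 1 adds is that the Wald statistic obeys such a reduction. I am not aware of earlier versions of Theorems 2-4 beyond the special case of Gospodinov, Kan, and Robotti.

Section 2 presents the motivating example, and Section 3 explains the mechanism. Section 4 sets up notation. Section 5 contains the theorems, Section 6 returns to the simulation, and Section 7 concludes. All proofs are in the Appendix.

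## 2 Why We Care About Weak Instruments under Misspecification

When instruments have direct effects on the outcome, a small first stage need not come with a small moment violation. The $J$ test has little power in this situation (Gospodinov, Kan, and Robotti, 2017), so a researcher may face it without warning.

**Example: An Invalid Instrument That Improves Coverage.** In Section 7.2 of Lee (2014),
$$y_i=x_i\beta_0+\varepsilon_i,\qquad x_i=\gamma_1z_{1i}+\gamma_2z_{2i}+u_i,\qquad z_{2i}=z_{2i}^0+\delta\varepsilon_i/\sigma^2 .$$
Here $\sigma^2=E\varepsilon_i^2$, and $z_{1i},z_{2i}^0$ are standard normal and independent of each other and of the errors. The design sets $\gamma_1=0.25$ and $\gamma_2=-\delta E\varepsilon_iu_i/(\sigma^2+\delta^2)$. Although $|\gamma_2|$ increases over the values of $\delta$ used,
$$Ez_{2i}x_i=\gamma_2(1+\delta^2/\sigma^2)+\delta E\varepsilon_iu_i/\sigma^2=0,\qquad Ez_{1i}z_{2i}=0 .$$
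The second instrument is therefore irrelevant for every $\delta$. Yet at $n=50$ the reported coverage of the 95% MR asymptotic CI rises from 0.578 to 0.815 as $\delta$ goes from 0 to 0.5.

## 3 Outline of the Results

Consider one regressor. Let $F$ be the scaled first-stage vector and $S$ the scaled sample moment at the pseudo-true value. The estimation error is $b=F'S/|F|^2$. The Hall-Inoue variance is the delta-method variance of this ratio, whose gradients are
$$\frac{\partial b}{\partial S}=\frac{F}{|F|^2},\qquad \frac{\partial b}{\partial F}=\frac{R_FS}{|F|^2},\qquad R_F=I-\frac{2FF'}{|F|^2}.$$
The matrix $R_F$ is a reflection. It preserves the length of $S$, however poorly the direction of $F$ is estimated.

Suppose that $S$ and $F$ have identity covariance matrices and cross-covariance $\rho I$. Then the factor $|F|^{-2}$ cancels, and the $t$ statistic is
$$\frac{F'S}{\sqrt{|F|^2+|S|^2-2\rho F'S}}. \tag{3.1}$$
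This is symmetric in $F$ and $S$. The means of the two vectors are orthogonal by the definition of the pseudo-true value. Hence (3.1) is nearly normal as soon as either mean is large.

With several regressors there is no exact cancellation. In its place I use a sum-of-squares identity, which bounds the $t$ statistic by a conditionally normal variable.

## 4 Estimators and Test Statistics

Let $g(X_i,\theta)=g(X_i,0)-B_i\theta$ be a $k\times1$ moment function, with $\theta\in\mathbb R^p$ and $k>p$ fixed. Bars denote sample means, and $|\cdot|$ is the Euclidean or Frobenius norm.

The weight matrix is $W_n=\bar\Xi^{-1}$, where $\Xi_i$ is a positive semidefinite function of $X_i$. For 2SLS, $B_i=z_ix_i'$ and $\Xi_i=z_iz_i'$. A linear transformation of the moments gives the normalization $E\Xi_i=I_k$.

The one-step estimator $\hat\theta$ minimizes $\bar g(\theta)'W_n\bar g(\theta)$ over $\mathbb R^p$. The pseudo-true value $\theta_0$ is a minimizer of $|Eg(X_i,\theta)|^2$, and need not be unique. Write
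$$g_i=g(X_i,\theta_0),\qquad m=Eg_i,\qquad \Pi=EB_i,\qquad V_i=B_i-\Xi_i\Pi .$$
Then $\Pi'm=0$ and $EV_i=0$. For 2SLS, $V_i=z_iv_i'$, where $v_i$ is the first-stage error. Define
$$\mu^2=\text{the smallest eigenvalue of }n\Pi'\Pi,\qquad \lambda=n|m|^2 .$$
Let $u_n=m/|m|$. If $m=0$, let $u_n$ be any unit vector with $\Pi'u_n=0$.

The Hall-Inoue variance estimator is $\hat\Sigma_{MR}=H_n^{-1}(n^{-1}\sum_i\psi_i\psi_i')H_n^{-1}$, where $H_n=\bar B'W_n\bar B$ and
$$\psi_i=\bar B'W_ng(X_i,\hat\theta)+(B_i-\Xi_iW_n\bar B)'W_n\bar g(\hat\theta).$$
For $\Xi_i=I_k$ this is the one-step formula of Lee (2014). Estimated weight matrices are treated in Lee (2018) and Hwang, Kang, and Lee (2022). For a nonzero vector $e$, such as a coordinate vector, set
$$se=\sqrt{e'\hat\Sigma_{MR}e/n},\qquad T_{MR}=e'(\hat\theta-\theta_0)/se .$$

The MR bootstrap resamples the data with replacement, does not recenter, and computes $T^*_{MR}=e'(\hat\theta^*-\hat\theta)/se^*$. Let $z^*_\alpha$ be the conditional $1-\alpha$ quantile of $|T^*_{MR}|$, and let $z_{\alpha/2}$ be the normal critical value. The two CI's are $CI_{MR}=[e'\hat\theta\pm z_{\alpha/2}\,se]$ and $CI^*_{MR}=[e'\hat\theta\pm z^*_\alpha\, se]$.

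## 5 Main Results

### 5.1 Assumptions

The distribution of the data may change with $n$.

**Assumption 1.** For each $n$ the observations are iid. The fourth moments of $g_i$, $B_i$ and $\Xi_i$ are bounded in $n$. Also, $\Pi\to\Pi_\infty$ and $u_n\to u$.

**Assumption 2.** The covariance matrix of $(g_i,\mathrm{vec}\,V_i)$ has a positive definite limit.

**Assumption 3.** Let $\mathcal K$ be the null space of $\Pi_\infty$. For some positive definite $\Sigma_v$,
$$E(V_ic)(V_i\tilde c)'\to(c'\Sigma_v\tilde c)\,I_k\qquad\text{for all }c,\tilde c\in\mathcal K .$$

No rank condition is imposed. Convergence of the bounded quantities above can always be arranged along subsequences, so the theorems yield uniform statements in the usual way (Andrews, Cheng, and Guggenberger, 2020).

Assumption 3 says that the noise in the unidentified directions is spherical relative to the weight matrix. It places no restriction on $g_i$. For 2SLS it holds if the first-stage errors are conditionally homoskedastic. For $p=1$ it holds automatically with $\Xi_i=B_iB_i'$, because $V_i$ and $B_i$ have the same limiting second moments when $\Pi\to0$. This weight is a variant of the first-stage weighting of Windmeijer (2023).

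### 5.2 One Regressor

**Theorem 1.** *Suppose Assumptions 1-2 hold with $p=1$, and that $\sqrt n\Pi$ and $\sqrt n\,m$ converge. Suppose the limit in Assumption 2 is*
$$\begin{pmatrix}\sigma_g^2&\rho\sigma_g\sigma_v\\ \rho\sigma_g\sigma_v&\sigma_v^2\end{pmatrix}\otimes I_k,$$
*and let $\Lambda=\lim(\mu^2/\sigma_v^2+\lambda/\sigma_g^2)$. Then, with $e=1$,*
$$T_{MR}\to_d\frac{(1+\rho)Q_+-(1-\rho)Q_-}{2\sqrt{(1-\rho^2)(Q_++Q_-)}},$$
*where $Q_\pm$ are independent $\chi^2_k$ variables with noncentrality parameters $\Lambda/(2\pm2\rho)$.*

A unit of misspecification thus has the same effect on size as a unit of the concentration parameter. The next theorem lets the sum diverge and allows heteroskedasticity.

**Theorem 2.** *Suppose Assumptions 1-2 hold with $p=1$ and $e=1$, and $\mu^2+\lambda\to\infty$.*

*(a) If $\mu^2\to\infty$ or Assumption 3 holds, then $T_{MR}\to_dN(0,1)$.*

*(b) Suppose $\sqrt n\Pi$ converges and Assumption 3 fails. If $u$ is a leading eigenvector of $\Sigma_V=\lim EV_iV_i'$, then $\liminf P(|T_{MR}|>z_{\alpha/2})>\alpha$ for every $\alpha\in(0,1)$.*

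Under weak instruments, Assumption 3 is therefore necessary and sufficient for validity in all directions of misspecification.

### 5.3 The Misspecification-Robust Bootstrap

For $Z\sim N(0,I_k)$ and $\kappa\ge0$, let $c_\alpha(\kappa)$ be the $1-\alpha$ quantile of $\big|Z_1+\kappa|Z|^2\big|$.

**Theorem 3.** *Suppose Assumptions 1-3 hold with $p=1$ and $e=1$, and $\mu^2+\lambda\to\infty$.*

*(a) If $\mu^2\to\infty$, then $z_\alpha^*\to_pz_{\alpha/2}$.*

*(b) If $\sqrt n\Pi\to\xi_0$, with $\theta$ scaled so that $\Sigma_V=I_k$, then*
$$(T_{MR},z^*_\alpha)\to_d\left(u'\xi,\ c_\alpha\big(|u'\xi|/|\xi|^2\big)\right),\qquad \xi\sim N(\xi_0,I_k).$$
*If in addition $k\geq3$, then $\liminf P(\theta_0\in CI^*_{MR})>1-\alpha$ for every $\alpha\in(0,1)$.*

In case (b) the bootstrap CI loses its refinement, but not its validity. For $k\ge3$, both CI's have asymptotic coverage of at least $1-\alpha$ at every instrument strength. I have not determined the sign of the bootstrap error for $k=2$.

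### 5.4 Several Regressors

Fix a subspace $\mathcal K'$ complementary to $\mathcal K$. Let $\varrho$ be the largest limiting canonical correlation between the entries of $\{V_ic:c\in\mathcal K\}$ and those of $\{g_i,\ V_ic:c\in\mathcal K'\}$. It measures the endogeneity of the poorly identified regressors, and $\varrho<1$ by Assumption 2.

**Theorem 4.** *Suppose Assumptions 1-3 hold and $\mu^2+\lambda\to\infty$. Let $p$ and $e$ be arbitrary, and let $\alpha\in(0,1)$.*

*(a) If $\mu^2/\sqrt\lambda\to\infty$, then $T_{MR}\to_dN(0,1)$. Assumption 3 is not needed for this part.*

*(b) If $\mu^2/\sqrt\lambda\to0$, then $|\hat\theta-\theta_0|\to_p\infty$, and yet*
$$\limsup P(|T_{MR}|>z_{\alpha/2})\le\alpha .$$

*(c) If $\mu^2/\sqrt\lambda$ has a finite positive limit, then*
$$\limsup P\left(|T_{MR}|>z_{\alpha/2}/\sqrt{1-\varrho^2}\right)\le\alpha .$$

*(d) For each $\alpha\le1/2$, there is a sequence of conditionally homoskedastic 2SLS designs in case (c), with $p=2$ and $k=3$, for which $\lim P(|T_{MR}|>z_{\alpha/2})>\alpha$.*

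Only the weakest direction determines the case. The other singular values of $\Pi$ may vanish at any rates. Under fixed misspecification $\lambda$ has order $n$, so case (c) means that the smallest singular value of $\Pi$ has order $n^{-1/4}$.

Part (b) gives subvector inference with one degree of freedom, without projection and without knowing which regressors are weak. Under correct specification this is unavailable from a Wald test, and one turns to procedures such as the subset Anderson-Rubin test (Guggenberger, Kleibergen, Mavroeidis, and Chen, 2012).

Misspecification restores size, but it does not add precision. When $p=1$, the standard error has order $\sqrt{\mu^2+\lambda}/(1+\mu^2)$. Nor is there a conflict with Dufour (1997). The assumptions exclude unidentified correct models, as well as pseudo-true values so large that $g_i$ becomes collinear with $V_i$.

## 6 The Monte Carlo Experiment Revisited

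I report no new simulations. The table takes the coverage of the 95% $CI_{MR}$ from Table 4 of Lee (2014). It orders the nine designs by the sum of
$$\text{strength}=\frac{n\gamma_1^2}{\sigma^2-\gamma_2^2(1+\delta^2/\sigma^2)}\qquad\text{and}\qquad \text{violation}=\frac{n\delta^2}{\sigma^2+\delta^2},$$
which are the two terms of $\Lambda$ computed with the unconditional error variances.

| $n$ | $\delta$ | Strength | Violation | Sum | Coverage |
|---|---|---|---|---|---|
| 50 | 0 | 0.67 | 0 | 0.7 | 0.578 |
| 50 | 0.25 | 0.68 | 0.66 | 1.3 | 0.703 |
| 200 | 0 | 2.68 | 0 | 2.7 | 0.781 |
| 50 | 0.5 | 0.70 | 2.54 | 3.2 | 0.815 |
| 200 | 0.25 | 2.71 | 2.64 | 5.4 | 0.845 |
| 200 | 0.5 | 2.81 | 10.16 | 13.0 | 0.868 |
| 1000 | 0 | 13.38 | 0 | 13.4 | 0.891 |
| 1000 | 0.25 | 13.55 | 13.20 | 26.8 | 0.937 |
| 1000 | 0.5 | 14.07 | 50.80 | 64.9 | 0.893 |

Coverage increases with the sum over the first eight rows, as Theorem 1 suggests. The last row does not fit. The designs with $\delta\ne0$ are heteroskedastic and heavy-tailed, so the table is only an illustration.

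## 7 Conclusion

For the Hall-Inoue $t$ statistic, a large moment violation does the work of a strong first stage. Under a sphericity condition, the ordinary robust CI then covers each pseudo-true coefficient at every identification strength outside one intermediate regime. Two questions remain open: the behavior of the bootstrap with several weak regressors, and that of the two-step estimator, whose weight matrix depends on a divergent first step.

## A Appendix: Lemmas and Proofs

When Assumption 3 is used, I reparametrize $\theta$ so that $\Sigma_v=I_p$. This changes $\mu^2$ only by a bounded factor. I pass to subsequences freely. Put $d=\sqrt\lambda=O(\sqrt n)$ and
$$\mathbb G_n=n^{-1/2}\sum_i(g_i-m),\qquad \mathbb V_n=n^{-1/2}\sum_iV_i .$$
By Lyapunov's theorem, these converge jointly to a nondegenerate Gaussian pair $(\mathbb G,\mathbb V)$. The quadratic form
$$\nu(\omega,\Gamma)=\mathrm{Var}\{\omega'\mathbb G+\mathrm{tr}(\Gamma'\mathbb V)\}$$
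is positive definite. Define
$$F=\sqrt nW_n^{1/2}\bar B=\sqrt n\,\bar\Xi^{1/2}\Pi+W_n^{1/2}\mathbb V_n,\qquad S=W_n^{1/2}(du_n+\mathbb G_n).$$
By Lemma 3, $F$ has full rank with probability approaching one. Set
$$K=(F'F)^{-1},\quad b=\hat\theta-\theta_0=KF'S,\quad r=S-Fb,\quad a=Ke,\quad \Gamma=ra'-Fab' .$$
Since $F'r=0$, we have $|\Gamma|^2=|r|^2|a|^2+|Fa|^2|b|^2$. Since $\Pi'u_n=0$ and $\bar\Xi-I=O_p(n^{-1/2})$,
$$F=\sqrt n\Pi+O_p(1),\quad S=du_n+O_p(1),\quad F'S=\sqrt n\Pi'\mathbb G_n+d\,\mathbb V_n'u_n+O_p(1). \tag{A.1}$$
Also, $|Fb|^2=(Fb)'W_n^{1/2}\mathbb G_n+d\,b'\mathbb V_n'W_nu_n$. If $\mu\to\infty$, then $|b|=O_p(|Fb|/\mu)$. Hence
$$|Fb|=O_p\big(1+\sqrt{d|b|}\big),\qquad\text{and}\qquad |Fb|=O_p(1+d/\mu)\ \text{ if }\mu\to\infty. \tag{A.2}$$
For $p=1$ and $e=1$, we have $r-Fb=R_FS$, so Lemma 1 gives
$$se=(1+o_p(1))\frac{\sqrt{\nu(F,R_FS)}}{|F|^2},\qquad T_{MR}=(1+o_p(1))\frac{F'S}{\sqrt{\nu(F,R_FS)}}. \tag{A.3}$$

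### A.1 Proof of Theorem 1

The statistic is unchanged when $g_i$ and $B_i$ are rescaled by positive constants, so take $\sigma_g=\sigma_v=1$. Since $|R_FS|=|S|$ and $F'R_FS=-F'S$, the ratio in (A.3) equals (3.1).

In the limit, $F$ and $S$ are Gaussian with orthogonal means whose squared lengths add to $\Lambda$. Thus $F+S$ and $F-S$ are independent, with covariance matrices $(2\pm2\rho)I_k$, and each has a mean of squared length $\Lambda$. With $Q_\pm=|F\pm S|^2/(2\pm2\rho)$,
$$2F'S=(1+\rho)Q_+-(1-\rho)Q_-,\qquad |F|^2+|S|^2-2\rho F'S=(1-\rho^2)(Q_++Q_-).\qquad\square$$

### A.2 Proof of Theorem 2

Suppose $\mu\to\infty$. By (A.1)-(A.2), $(F,R_FS)=(\sqrt n\Pi,du_n)+o_p(\mu+d)$. So
$$T_{MR}=\frac{\sqrt n\Pi'\mathbb G_n+du_n'\mathbb V_n}{\sqrt{\nu(\sqrt n\Pi,du_n)}}+o_p(1)\to_dN(0,1).$$

Otherwise, take $\sqrt n\Pi\to\xi_0$. Then $d\to\infty$, $u'\xi_0=0$, and $F\to_d\xi\sim N(\xi_0,\Sigma_V)$. Dividing the numerator and denominator in (A.3) by $d$ gives
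$$T_{MR}\to_dt(\xi)=\frac{u'\xi}{\sqrt{(R_\xi u)'\Sigma_V(R_\xi u)}} .$$
Here Assumption 3 says that $\Sigma_V$ is a multiple of $I_k$, in which case $t(\xi)\sim N(0,1)$. This proves (a).

For (b), let $t_0(\xi)=u'\xi/\sqrt{u'\Sigma_Vu}$, which is standard normal. Since $u$ is a leading eigenvector, $|t|\ge|t_0|$. The inequality is strict when $u'\xi\neq0$ and $\xi$ lies outside the leading eigenspace, because $R_\xi u$ then lies outside it too. Choose such a point with $|t_0|=z_{\alpha/2}$. Near it there is an open set on which $|t_0|<z_{\alpha/2}<|t|$, and this set has positive probability. $\square$

### A.3 Proof of Theorem 3

Define starred quantities from the bootstrap sample, keeping the population values $\theta_0$, $m$ and $\Pi$. Lyapunov's condition holds conditionally on the data, in probability. So $(\mathbb G_n^*-\mathbb G_n,\mathbb V^*_n-\mathbb V_n)$ converges conditionally to an independent copy of $(\mathbb G,\mathbb V)$.

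Under the joint law, $\bar\Xi^*-I=O_p(n^{-1/2})$ and the bootstrap second moments are consistent. Hence Lemma 1 and (A.1)-(A.3) hold with stars, where the starred ratio in (A.3) is $b^*/se^*$. Therefore
$$T^*_{MR}=\frac{b^*-b}{se^*}=(1+o_p(1))\frac{F^{*\prime}S^*-F'S\,|F^*|^2/|F|^2}{\sqrt{\nu(F^*,R_{F^*}S^*)}}.$$
By Markov's inequality, terms that are $o_p(1)$ jointly are also negligible conditionally.

(a) Here $|F^*|/|F|\to_p1$ and $F'S=O_p(\mu+d)$. The numerator is thus
$$\sqrt n\Pi'(\mathbb G_n^*-\mathbb G_n)+du_n'(\mathbb V_n^*-\mathbb V_n)+o_p(\mu+d).$$
The denominator is $(1+o_p(1))\sqrt{\nu(\sqrt n\Pi,du_n)}$. So the conditional limit is $N(0,1)$.

(b) Let $Z=F^*-F$, which is conditionally $N(0,I_k)$ in the limit, and let $\kappa=u'F/|F|^2$. Division by $d$ gives
$$T^*_{MR}=u'F^*-\kappa|F^*|^2+o_p(1)=(R_Fu)'Z-\kappa|Z|^2+o_p(1).$$
The vector $R_Fu$ has unit length. By rotation, the conditional law of $|T^*_{MR}|$ is asymptotically that of $\big|Z_1+|\kappa||Z|^2\big|$. Its distribution function is continuous and strictly increasing on $[0,\infty)$, and it is continuous in $\kappa$. The quantiles therefore converge, which gives the joint limit.

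If $k\ge3$, Lemma 5 gives $c_\alpha(\kappa)>z_{\alpha/2}$ for $\kappa>0$. The set
$$\{\xi:\ z_{\alpha/2}<|u'\xi|<c_\alpha(|u'\xi|/|\xi|^2)\}$$
is then open and nonempty. The limiting coverage exceeds $1-\alpha$ by at least its probability. $\square$

### A.4 Proof of Theorem 4

**Part (b).** Here $d\to\infty$ and $d/(1+\mu^2)\to\infty$.

*Step 1: separating the row of $F$ in the direction of $S$.* Let $J_n$ project onto the eigenvectors of $\Pi'\Pi$ whose eigenvalues tend to zero. Write $J_n=O_nO_n'$ and $I-u_nu_n'=N_nN_n'$, where $O_n\to O$ and $N_n\to N$ have orthonormal columns. The columns of $O$ span $\mathcal K$. For a constant $C$ and all $c$,
$$|(I-J_n)c|\le C|\Pi c|. \tag{A.4}$$
Put $Y_n=N_n'\mathbb V_nO_n$, and define
$$A=\Big(I-\frac{SS'}{|S|^2}\Big)F,\qquad \tilde A=\sqrt n\Pi+N_nN_n'\mathbb V_n,\qquad A_0=\sqrt n\Pi+N_nY_nO_n' .$$
The bounds below hold simultaneously for all $c$. Lemma 3, applied to $N_n'\tilde A$, gives $|c|\le O_p(1)|\tilde Ac|$, and hence $\sqrt n|\Pi c|\le O_p(1)|\tilde Ac|$. By (A.4), $|(A_0-\tilde A)c|\le O_p(n^{-1/2})|\tilde Ac|$. Thus
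$$|c|+\sqrt n|\Pi c|\le O_p(1)|A_0c|. \tag{A.5}$$
Next, $SS'/|S|^2-u_nu_n'=O_p(1/d)$ by (A.1), and
$$|(N_nN_n'F-\tilde A)c|\le O_p(1)\big(|\Pi c|+n^{-1/2}|c|\big).$$
Since $n^{-1/2}=O(1/d)$, these bounds and (A.5) give $|(A-A_0)c|\le O_p(1/d)|A_0c|$. In particular, (A.5) also holds with $A$ or $F$ in place of $A_0$. With $M=(A'A)^{-1}$ and $M_0=(A_0'A_0)^{-1}$,
$$M=M_0^{1/2}\{I+O_p(1/d)\}M_0^{1/2},\qquad M_0=O_p(1). \tag{A.6}$$

*Step 2: the estimator diverges.* Let $s=S'FMF'S/|S|^2$. By (A.1), (A.5) and (A.6), $s=O_p(1)$. By Lemma 2,
$$(1+s)b=MF'S=dM_0\mathbb V_n'u_n+O_p(1).$$
We have $|M_0|\ge(\mu+|\mathbb V_n|)^{-2}$, so $d|M_0|\to_p\infty$.

The matrix $M_0$ is a positive multiple of the adjugate of $A_0'A_0$, which is a polynomial in $Y_n$ of degree at most $2p-2$. By Lemma 4, $M_0/|M_0|$ converges, jointly with $\mathbb V_n$, to a nonzero function of $Y=N'\mathbb VO$. Given $Y$, the vector $\mathbb V'u$ has a density. So $M_0\mathbb V_n'u_n/|M_0|$ has an almost surely nonzero limit, and $|b|\to_p\infty$.

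*Step 3: the standard error.* Step 2 implies $|Fa|=o_p(|\Gamma|)$. Both $|r|$ and $|Fb|$ are at most $|S|=O_p(\sqrt n)$. Therefore (A.4)-(A.5) give
$$|r|\,|(I-J_n)a|=O_p(|Fa|),\qquad |(I-J_n)b|=O_p(1).$$
It follows that $\Gamma=\Gamma OO'+o_p(|\Gamma|)$. By Assumption 3, $\mathbb VO$ has independent standard normal entries. Lemma 1 then yields $se=(1+o_p(1))|\Gamma|$.

*Step 4: the ratio.* Let $w=Me$, $w_0=M_0e$, $h=\sqrt{e'M_0e}$ and $L=(1+s)|\Gamma|$. By (A.4)-(A.6), the four quantities
$$d|w-w_0|,\qquad d|(I-J_n)w_0|,\qquad \sqrt n|\Pi w|,\qquad |w|$$
are all $O_p(h)$. Lemma 2 and (A.1) give
$$(1+s)e'b=w'F'S=d\,u_n'\mathbb V_nJ_nw_0+O_p(h).$$
The second inequality of Lemma 2 and Step 2 give $h=o_p(L)$. The first inequality then gives $d|w_0|\le d|w|+O_p(h)\le(1+o_p(1))L$. Consequently,
$$|T_{MR}|\le\frac{|u_n'\mathbb V_nJ_nw_0|}{|w_0|}+o_p(1).$$

Apply Lemma 4 to the adjugate of $A_0'A_0$ times $e$. It shows that $w_0/|w_0|$ converges, jointly with $\mathbb V_n$, to a unit vector $\bar w(Y)$. The right side above thus converges to $|(u'\mathbb VO)\,O'\bar w(Y)|$. By Assumption 3, $u'\mathbb VO$ is standard normal and independent of $Y$. Given $Y$, the limit is the absolute value of a centered normal variable with variance at most one. This proves (b).

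**Parts (a) and (c).** Here $\mu\to\infty$. Let
$$H=n\Pi'\Pi,\qquad a_0=H^{-1}e,\qquad \omega_n=\sqrt n\Pi a_0,\qquad s_n^2=|\omega_n|^2+d^2|a_0|^2 .$$
Take $(\omega_n,da_0)/s_n\to(\omega,\gamma)$ and $dH^{-1}\to D$. Then $\omega'u=0$. The range of $D$ lies in $\mathcal K$, because $d/n\to0$.

By (A.1), $K=H^{-1/2}(I+o_p(1))H^{-1/2}$. Hence $dK\to_pD$, $\sqrt nK\Pi'=O_p(1/\mu)$ and $|a|=O_p(|\omega_n|/\mu)$. Moreover, $Fa$ and $\sqrt n\Pi a$ both equal $\omega_n+o_p(s_n)$. Expanding $F'F-H$ gives the exact identity
$$a-a_0=-K\left\{\sqrt n\Pi'(\bar\Xi-I)\omega_n+\sqrt n\Pi'\mathbb V_na_0+\mathbb V_n'\omega_n+\mathbb V_n'W_n\mathbb V_na_0\right\}.$$
After multiplication by $d$, every term except the third is $O_p(s_n/\mu)$. Together with (A.1)-(A.2), this gives
$$da=da_0-D\mathbb V_n'\omega_n+o_p(s_n),\qquad b=D\mathbb V_n'u_n+o_p(1),\qquad ra'=du_na'+o_p(s_n).$$
Substitute these into $e'b=a'F'S$ and into Lemma 1:
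$$T_{MR}\to_dT_\infty=\frac{\omega'\mathbb G+u'\mathbb V\gamma-u'\mathbb VD\mathbb V'\omega}{\sqrt{\nu\big(\omega,\ u(\gamma-D\mathbb V'\omega)'-\omega(D\mathbb V'u)'\big)}}. \tag{A.7}$$
If $D=0$ or $\omega=0$, then $T_\infty\sim N(0,1)$. In (a) we have $D=0$, so (a) is proved.

For (c), suppose $\omega\ne0$. By Assumption 3, $U=O'\mathbb V'\omega/|\omega|$ and $Z=O'\mathbb V'u$ are independent standard normal vectors. Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1\in\mathcal K$ and $\gamma_2\in\mathcal K'$. Regression on $(U,Z)$ gives
$$\omega'\mathbb G+u'\mathbb V\gamma_2=\tau Z_0+\rho'U+\rho_1'Z,$$
where $Z_0\sim N(0,1)$ is independent of $(U,Z)$. The $R^2$ of this regression is at most $\varrho^2$. So $\tau>0$ and $|\rho|^2/\tau^2\le\varrho^2/(1-\varrho^2)$. With $\eta=\rho_1+O'\gamma_1$ and $D_0=|\omega|O'DO$, (A.7) becomes
$$T_\infty=\frac{\tau Z_0+\rho'U+\eta'Z-U'D_0Z}{\sqrt{\tau^2+|\rho-D_0Z|^2+|\eta-D_0U|^2}}. \tag{A.8}$$

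Let $\sigma_U^2=\tau^2+|\eta-D_0U|^2$. The numerator equals $\sigma_U\tilde Z+\rho'U$, where $\tilde Z\sim N(0,1)$ is independent of $U$. The denominator is at least $\sigma_U$, and $\sigma_U\ge\tau$. Since $P(|\tilde Z+t|>z)$ increases with $|t|$,
$$P(|T_\infty|>z)\le P(|\tilde Z+\rho'U/\sigma_U|>z)\le P(|\tilde Z+\rho'U/\tau|>z).$$
The last variable is centered normal with variance at most $1/(1-\varrho^2)$. This proves (c).

**Part (d).** Write $z=z_{\alpha/2}$. For $\alpha\le1/2$ we have $z^4+2z^2>1$. We can therefore choose $\rho\in(0,1)$ and $m_0>0$ with
$$\frac{2(z^2+1)}{z^4+4z^2+1}<\rho^2<1-2m_0^2 .$$
At the 5% level, any $\rho\in[0.56,1)$ works.

Let the three instruments be independent standard normal variables. Let $(\varepsilon,v_1,v_2)$ be centered normal and independent of them, with variances $(1-2m_0^2,1,1)$. Let $E\varepsilon v_2=\rho$, and let the other covariances be zero. For a constant $\beta>0$, set
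$$y=m_0z_3+\varepsilon,\qquad x_1=z_1+v_1,\qquad x_2=-\frac{z_1}{\beta\sqrt n}+\sqrt{\frac{m_0}{\beta}}\,\frac{z_2}{n^{1/4}}+v_2 .$$
Assumptions 1-3 hold with $\theta_0=0$, $d=m_0\sqrt n$ and $\mu^2/d\to1/\beta$. For $e=(1,0)'$, inverting the triangular upper block of $\Pi$ gives
$$\sqrt n\,\omega_n\to(1,0,0)',\qquad \sqrt n\,da_0\to(m_0,1)',\qquad D=\mathrm{diag}(0,\beta).$$
The ratio (A.7) is unchanged by a common positive rescaling of $(\omega,\gamma)$. So (A.8) holds with scalar $U$ and $Z$, and with $\tau^2=1-\rho^2$, $\eta=1$ and $D_0=\beta$.

Apply Lemma 6 with $x=(Z_0,U,Z)'$, $v=(\tau,\rho,1)'/\sqrt2$, $x'Qx/2=-UZ$ and $\epsilon=\beta/\sqrt2$. Here $v'Qv=-\rho$, $|Qv|^2=(1+\rho^2)/2$ and $|Q|^2=2$. As $\beta\to0$,
$$P(|T_\infty|>z)=\alpha+\frac{\beta^2}{8}z\phi(z)\left\{\rho^2(z^4+4z^2+1)-2(z^2+1)\right\}+o(\beta^2).$$
This exceeds $\alpha$ for a small fixed $\beta$. $\square$

### A.5 Lemmas

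Lemma 1 identifies the standard error without requiring $\hat\theta$ to be consistent.

**Lemma 1.** *Under Assumptions 1-2, $se^2=(1+o_p(1))\,\nu(Fa,\Gamma)$.*

*Proof.* Let $\hat V_i=B_i-\Xi_iW_n\bar B=V_i-n^{-1/2}\Xi_iW_n\mathbb V_n$. Since $\sum_i\psi_i=0$, $se^2$ is the sample variance of
$$(Fa)'W_n^{1/2}\left\{g_i-\hat V_ib-n^{-1/2}\Xi_iW_n^{1/2}Fb\right\}+r'W_n^{1/2}\hat V_ia .$$
By (A.2), $n^{-1/2}|Fb|=o_p(1+|b|)$. The display is therefore a linear combination of the entries of $(g_i,V_i,\Xi_i)$ with coefficients $(Fa,\Gamma,0)+o_p(\ell)$, where
$$\ell^2=|Fa|^2(1+|b|^2)+|r|^2|a|^2=|Fa|^2+|\Gamma|^2 .$$
The sample covariance matrix of these entries is consistent by Assumption 1. Hence $se^2=\nu(Fa,\Gamma)+o_p(\ell^2)$, and the claim follows because $\nu$ is positive definite. $\square$

Lemma 2 is the algebraic fact behind Theorem 4(b).

**Lemma 2.** *Suppose $A=(I-SS'/|S|^2)F$ has full column rank. Let $M=(A'A)^{-1}$, $\zeta=F'S/|S|$ and $s=\zeta'M\zeta$. Then $(1+s)b=MF'S$, and*
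$$(1+s)|\Gamma|\ge|S|\,|Me|,\qquad (1+s)|\Gamma|\ge|b|\sqrt{e'Me}.$$

*Proof.* By homogeneity, take $|S|=1$. Since $F'F=A'A+\zeta\zeta'$,
$$K=M-\frac{M\zeta\zeta'M}{1+s},\qquad b=\frac{M\zeta}{1+s},\qquad |r|^2=\frac1{1+s}.$$
Substitution into $|\Gamma|^2=|r|^2|Ke|^2+|b|^2e'Ke$ gives
$$(1+s)^2|\Gamma|^2=|Me|^2+(\zeta'M\zeta)(e'M^2e)-2(e'M\zeta)(e'M^2\zeta)+(e'Me)(\zeta'M^2\zeta).$$
In an orthonormal eigenbasis of $M$, with eigenvalues $m_i>0$, the last three terms add to
$$\sum_{i,j}m_im_j^2(\zeta_ie_j-e_i\zeta_j)^2\ge0 .$$
This is the first inequality. For the second, the Cauchy-Schwarz inequality gives $e'Ke\ge e'Me/(1+s)$. $\square$

Lemma 3 uses the column-distance argument familiar from Sankar, Spielman, and Teng (2006).

**Lemma 3.** *Let $C_n$ be nonrandom $j\times p$ matrices with $j\geq p$. If $U_n$ converges in distribution to a nondegenerate Gaussian matrix $U$, then the reciprocal of the smallest singular value of $C_n+U_n$ is $O_p(1)$.*

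*Proof.* Singular values are 1-Lipschitz. By Skorokhod's representation, it therefore suffices to treat $C_n+U$. The smallest singular value is at least $p^{-1/2}$ times the smallest distance from a column to the span of the others. Condition on the other columns, and choose a unit vector orthogonal to them. The component of the remaining column along this vector is normal, with variance bounded below. So the distance is at most $t$ with probability $O(t)$, uniformly in $C_n$. $\square$

Lemma 4 handles all relative rates of the singular values at once. It takes the place of the lowest-order Taylor polynomial used for singular Wald tests (Drton and Xiao, 2016).

**Lemma 4.** *Let $\Psi_n$ be nonzero vector-valued polynomials of bounded degree. Let $Y_n\to_dY$, where $Y$ has a density. Along a subsequence, there is a nonzero polynomial $\Psi$ such that*
$$\Psi_n(Y_n)/|\Psi_n(Y_n)|-\Psi(Y_n)/|\Psi(Y_n)|\to_p0 .$$

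*Proof.* Scale the coefficient vector of $\Psi_n$ to unit length, and take a convergent subsequence. Then $\Psi_n\to\Psi\neq0$ uniformly on compact sets. The zero set of $\Psi$ has Lebesgue measure zero, so $1/|\Psi(Y_n)|=O_p(1)$. $\square$

Lemma 5 determines the sign of the bootstrap error.

**Lemma 5.** *If $k\ge3$, $\kappa>0$ and $z>0$, then $P\big(\big|Z_1+\kappa|Z|^2\big|\le z\big)<2\Phi(z)-1$.*

*Proof.* Let $R=1/(2\kappa)$ and $q_\pm=R^2\pm2Rz$. Completing the square shows that the event is $q_-\le\chi_k^2(R^2)\le q_+$. Put $r_+=\sqrt{q_+}$ and $r_-=\sqrt{\max(q_-,0)}$. If $q_->0$, concavity of the square root gives $r_+-R<R-r_-$.

I first reduce to $k=3$. The density of $\chi^2_3(R^2)$ at $q>0$ is
$$f(q)=\frac{\phi(\sqrt q-R)-\phi(\sqrt q+R)}{2R}\ \propto\ e^{-q/2}\sinh(R\sqrt q).$$
It is log-concave, and $f(q_+)>f(q_-)$ by the preceding inequality. Unimodality implies $f(q_+-t)\ge f(q_--t)$ for all $t\geq 0$. So the probability of $[q_--t,q_+-t]$ is nonincreasing in $t\ge0$. Adding an independent $\chi^2_{k-3}$ variable therefore cannot raise the probability of $[q_-,q_+]$.

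Now let $k=3$ and $\epsilon=1/R$. Integrating the density gives
$$P(\chi^2_3(R^2)\le r^2)=\Big[\Phi(x)-\epsilon\phi(x)\Big]_{x=-r-R}^{x=r-R}.$$
When $r^2=R^2+2Ry>0$, both endpoints solve $x+\epsilon x^2/2=y$. For fixed $y$, they satisfy $(1+\epsilon x)\,dx/d\epsilon=-x^2/2$. The bracketed function thus has derivative $-\psi(x)$ with respect to $\epsilon$, where $\psi(x)=(1+x^2/2)\phi(x)$. This function is strictly decreasing in $|x|$, since $\psi'(x)=-x^3\phi(x)/2$.

The derivative of the probability in the lemma is therefore
$$-\{\psi(r_+-R)-\psi(r_++R)\}+\{\psi(r_--R)-\psi(r_-+R)\}.$$
If $q_-\le0$, the second brace vanishes and the derivative is negative. If $q_->0$, then $\psi(r_+-R)>\psi(r_--R)$ and $\psi(r_-+R)>\psi(r_++R)$, so it is again negative. The probability is continuous in $\epsilon$ and tends to $2\Phi(z)-1$ as $\epsilon\to0$. $\square$

**Lemma 6.** *Let $x$ be a standard normal vector, $v$ a unit vector, and $Q$ a symmetric matrix with zero trace. Put $f=v'x+\epsilon x'Qx/2$ and $h=v'Qv$. As $\epsilon\to0$,*
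$$P(|f|>z|\nabla f|)=2\Phi(-z)+\epsilon^2z\phi(z)\left\{\frac{h^2(z^4+6z^2-1)}4-(z^2-1)|Qv|^2-\frac{|Q|^2}2\right\}+o(\epsilon^2).$$

*Proof.* Rotate so that $v$ is the first coordinate vector. Write $x=(x_1,y')'$ and $Q=\begin{pmatrix}h&c'\\c&G\end{pmatrix}$.

Restrict attention to $|x_1|,|y|\le\epsilon^{-1/10}$, whose complement has probability $o(\epsilon^2)$. On this set, $f/|\nabla f|$ is increasing in $x_1$ for small $\epsilon$. The equation $f=z|\nabla f|$ has the solution $x_1=z+\epsilon t_1+\epsilon^2t_2$, up to an error bounded by $\epsilon^3$ times a polynomial in $|y|$. Matching powers of $\epsilon$ gives
$$t_1=(hz^2-y'Gy)/2,\qquad t_2=-t_1c'y+z|cz+Gy|^2/2 .$$

Expand $E\Phi(z+\epsilon t_1+\epsilon^2t_2)$, and subtract the same expression at $-z$. The first-order terms cancel, so the acceptance probability changes by $\epsilon^2\phi(z)(2Et_2-zEt_1^2)+o(\epsilon^2)$. Since $\mathrm{tr}\,G=-h$,
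$$2Et_2=z(z^2|c|^2+|G|^2),\qquad Et_1^2=h^2(z^2+1)^2/4+|G|^2/2 .$$
Substituting $|c|^2=|Qv|^2-h^2$ and $|G|^2=|Q|^2-2|Qv|^2+h^2$ gives the result. $\square$

## References

Andrews, D. W. K., Cheng, X., Guggenberger, P., 2020. Generic results for establishing the asymptotic size of confidence sets and tests. Journal of Econometrics 218, 496-531.

arXiv:2612.42488. IV inference robust to weak identification and treatment effect heterogeneity. Preprint.

Drton, M., Xiao, H., 2016. Wald tests of singular hypotheses. Bernoulli 22, 38-59.

Dufour, J.-M., 1997. Some impossibility theorems in econometrics with applications to structural and dynamic models. Econometrica 65, 1365-1387.

Gospodinov, N., Kan, R., Robotti, C., 2014. Misspecification-robust inference in linear asset-pricing models with irrelevant risk factors. Review of Financial Studies 27, 2139-2170.

Gospodinov, N., Kan, R., Robotti, C., 2017. Spurious inference in reduced-rank asset-pricing models. Econometrica 85, 1613-1628.

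Guggenberger, P., Kleibergen, F., Mavroeidis, S., Chen, L., 2012. On the asymptotic sizes of subset Anderson-Rubin and Lagrange multiplier tests in linear instrumental variables regression. Econometrica 80, 2649-2666.

Hall, A. R., Inoue, A., 2003. The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics 114, 361-394.

Hwang, J., Kang, B., Lee, S., 2022. A doubly corrected robust variance estimator for linear GMM. Journal of Econometrics 229, 276-298.

Kleibergen, F., Zhan, Z., 2021. Double robust inference for continuous updating GMM. arXiv:2105.08345.

Lee, S., 2014. Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. Journal of Econometrics 178, 398-413. arXiv:1806.01450.

Lee, S., 2018. A consistent variance estimator for 2SLS when instruments identify different LATEs. Journal of Business & Economic Statistics 36, 400-410.

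Sankar, A., Spielman, D. A., Teng, S.-H., 2006. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM Journal on Matrix Analysis and Applications 28, 446-476.

Staiger, D., Stock, J. H., 1997. Instrumental variables regression with weak instruments. Econometrica 65, 557-586.

Vestre, A., 2026. Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.

Windmeijer, F., 2023. The robust F-statistic as a test for weak instruments. arXiv:2309.01637.
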